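# Jamming Capacity of a Slotted ALOHA Channel in Heavy Traffic: Anomalous Exponents and a Threshold for Non-Vanishing Capacity

Claude

*Autonomous unpublished manuscript*

### Abstract

Two illegitimate users can communicate over a slotted ALOHA system by jamming its packets, provided that they keep the legitimate queues stable. The capacity of this hidden channel has been thought to vanish as the offered load $1-\varepsilon$ approaches unity. This paper determines its heavy-traffic exponent for every fixed number $n\ge2$ of symmetric users with Bernoulli arrivals and every attempt probability $p$, when the transmitter senses which slots are idle. The capacity is of order $\varepsilon$ if $p<1/n$. Between $1/n$ and an explicit threshold $p_n^*$, it is $\varepsilon^{\gamma+o(1)}$ with $0<\gamma<1$. The exponent is determined by a reflected Brownian motion and is found in closed form for two users. For $n\ge3$, the threshold lies below $1/(n-1)$, and the capacity stays bounded away from zero if and only if $p>p_n^*$.

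The rates are achieved by a strategy that regulates jamming with a counter of idle slots. The upper bounds hold even if the transmitter knows all the queue lengths. Codes that ignore the pattern of idle slots achieve only $O(\varepsilon\log(1/\varepsilon))$.

## I. INTRODUCTION

In a slotted ALOHA system, a jammed packet looks like an ordinary collision. An illegitimate transmitter, Alice, can therefore signal to a receiver, Bob, by choosing which transmissions to jam. Jammed packets must be sent again, so her signal also drives the queues that make up her channel. Bhadra, Bodas, Shakkottai and Vishwanath [1] posed the problem of finding the capacity of this channel when Alice must keep the queues stable. They gave lower and upper bounds and concluded that both tend to zero as the offered load tends to one. This agrees with the intuition that Alice can consume only the spare service capacity $\varepsilon$. We show that this intuition fails whenever the attempt probability exceeds $1/n$, and we find the law that replaces it.

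Signaling through collisions was proposed by Dogu and Ephremides [2] for a splitting protocol. Information carried by queues has been studied for timing channels [3] and shared schedulers [4]. Sheikholeslami, Ghaderi and Goeckel [5] consider covert users of ALOHA who face a statistical test. Our criterion for remaining hidden is the stability criterion of [1].

The stability of ALOHA is classically studied by comparison with systems that send dummy packets [6], [7]. Driftless reflected processes in the plane are governed by an exponent of Varadhan and Williams [8], and the corresponding random walks have been classified by Lyapunov functions [9], [10]. Atar and Budhiraja [11] obtain diffusion limits for two coupled processors whose reflection points strongly toward the origin. Baker, Hambly and Jettkant [12] construct such Brownian systems in any dimension and determine when they break down. These works do not treat communication. We know of no published determination of the heavy-traffic behavior of the hidden capacity beyond [1].

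### *A. Main Contributions*

Put $\mu=p(1-p)^{n-1}$. For $n\ge3$, let $p_n^*$ be the unique root in $(1/n,1/(n-1))$ of

$$(n-1)\,p\,(2-\mu)=2(1-\mu). \tag{1}$$

For example, $p_3^*\approx0.464$. Set $p_2^*=1$.

- For fixed $n\ge2$ and $p\in(0,1)$, we prove that the hidden capacity behaves as follows as $\varepsilon\to0$ (Theorems 5 and 6).

| Attempt probability | Hidden capacity |
|---|---|
| $p<1/n$ | $\Theta(\varepsilon)$ |
| $p=1/n$ | $\Omega(\varepsilon)$ and $O(\varepsilon\log(1/\varepsilon))$ |
| $1/n<p<p_n^*$ | $\varepsilon^{\gamma+o(1)}$, with $0<\gamma<1$ |
| $p=p_n^*$, $n\ge3$ | tends to $0$, but equals $\varepsilon^{o(1)}$ |
| $p>p_n^*$, $n\ge3$ | $\Theta(1)$ |

- We identify $\gamma$ through an escape probability of a reflected Brownian motion, and compute it for $n=2$.
- We show that the table is unchanged if Alice knows the queue lengths. If she instead fixes her codeword in advance, her rate is at most the binary entropy $h(\varepsilon)$ (Theorem 4).

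When $p>1/n$, a slot with one empty queue has a higher throughput than a slot with none. Empty queues therefore pull the total backlog down, and the system is nearly empty much more often than $\varepsilon$ suggests. Alice cannot see these periods directly, and jamming at a fixed rate above $\varepsilon$ would make the queues unstable. Empty queues do, however, produce a surplus of idle slots. She spends a small fixed fraction of that surplus on jamming.

Section II describes the model and its Brownian limit. Section III gives the achievable rates and Section IV the upper bounds. Section V combines them. The Appendix contains the coupling and approximation arguments.

## II. SYSTEM MODEL

### *A. The Hidden Channel*

Let $\hat p=1-p$, so that $\mu=p\hat p^{\,n-1}$. The offered load is $\alpha=1-\varepsilon\in(1/2,1)$, and $\lambda=\alpha\mu$. In slot $t$, user $i$ has an arrival variable $A_i(t)\sim\mathrm{Bernoulli}(\lambda)$ and an attempt variable $U_i(t)\sim\mathrm{Bernoulli}(p)$, all independent. The user transmits if $Q_i(t)>0$ and $U_i(t)=1$.

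A slot is *active* if some user transmits, and *idle* otherwise. Alice chooses $X(t)\in\{0,1\}$ and jams the slot if it is active and $X(t)=1$. An active slot is a *success* if exactly one user transmits and $X(t)=0$. Otherwise it is a *collision*. Bob observes the outcome $Y(t)\in\{\text{idle},\text{success},\text{collision}\}$. If $D_i(t)$ indicates a success of user $i$, then

$$Q(t+1)=Q(t)-D(t)+A(t),\qquad Q(0)=0.$$

The message $W$ is an infinite string of fair bits. A *strategy* makes $X(t)$ a function of $W$ and of which earlier slots were idle. As in [1], it is *stable* if the empirical distribution of $Q$ converges almost surely to a probability measure.

Bob outputs message bits in order. A rate $R$ is *achievable* if there are stable strategies and decoders such that:

- the number of bits output by time $T$ is almost surely at least $(R-o(1))T$;
- the probability that any output bit is ever wrong is arbitrarily small.

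The *hidden capacity* $\mathcal C(\alpha)$ is the supremum of achievable rates. This is the operational form of the mutual information criterion in [1].

We also consider two variants. In $\mathcal C^+(\alpha)$, the symbol $X(t)$ may depend on everything that happened before slot $t$, including $Q(t)$. In $\mathcal C^-(\alpha)$, the symbol used in the $j$-th active slot depends only on $W$ and $j$. Thus $\mathcal C^-\le\mathcal C\le\mathcal C^+$.

We write $|q|$ and $\|q\|$ for the $\ell^1$ and Euclidean norms, $\mathbf 1$ for the all-ones vector, and $m=m(q)$ for the number of empty queues. Vector inequalities are coordinatewise. The indicator function is $I\{\cdot\}$, and $\Delta F$ is the conditional mean increment of $F$ in one slot. Positive constants $c,C$ may change from line to line and *never depend on $\alpha$*.

### *B. A Comparison System and Its Limit*

For $0<\rho\le p$, the *$\rho$-system* is the following modification. An empty user sends a dummy packet with probability $1-\hat p/(1-\rho)$, and does so only in slots with $U_i(t)=1$. Dummy packets cause collisions but no departures. Without jamming, each nonempty queue is then served with probability $\mu(1-\rho)^{-m}$. The choice $\rho=p$ gives the true system. In comparison systems we also allow $\alpha=1$.

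*Lemma 1:* Let the true system $Q$ and a $\rho$-system $Q'$ have the same attempt variables. If $Q(0)\le Q'(0)$, $A\le A'$ and $X\le X'$, then $Q(t)\le Q'(t)$ for all $t$.

Now assume also that $\rho<1/(n-1)$. Let $B$ be a driftless Brownian motion in $\mathbb R^n$ with covariance

$$\Sigma_{ii}=2\mu(1-\mu),\qquad \Sigma_{ij}=-\mu^2\quad(i\ne j).$$

This matrix is positive definite because $n\mu\le1$. For $x\in\mathbb R_+^n\setminus\{0\}$, consider

$$\xi(t)=x+B(t)+\sum_i y_i(t)\,v_i\ \ge 0,\qquad v_i=e_i-\frac{\rho}{1-\rho}\sum_{j\ne i}e_j. \tag{2}$$

Here $y_i$ starts at zero, is nondecreasing, and increases only when $\xi_i=0$. Let $\tau$ be the limit, as $\eta\downarrow0$, of the first time that $|\xi|\le\eta$. Let $\sigma(\eta,K)$ be the exit time of $|\xi|$ from $(\eta,K)$.

*Lemma 2:* Equation (2) has a unique continuous solution on $[0,\tau)$. It is strong Markov and obeys Brownian scaling. Moreover,

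$$P_x\big(\tau>1,\ \xi(1)\ge2\cdot\mathbf 1\big)\ge c\qquad\text{whenever }|x|=1, \tag{3}$$

and $\sup_xP_x(\sigma(\eta,K)>M)\to0$ as $M\to\infty$, for all $0<\eta<K$.

*Lemma 3:* Consider $\rho$-systems along a sequence $L\to\infty$, with $\varepsilon L\to0$ and $Q(0)/L\to x\ne0$. Suppose that the jamming is non-anticipating and $\mathbb E\sum_tX(t)=o(L)$. Then, for $0<\eta<|x|<K$ and $M<\infty$, the systems can be coupled with $\xi$ so that

$$\sup_{t\le M\wedge\sigma(\eta,K)}\left|\frac{Q(\lfloor L^2t\rfloor)}{L}-\xi(t)\right|\to0\quad\text{in probability.}$$

These three lemmas are proved in the Appendix.

### *C. The Escape Exponent*

For $K>1$, define

$$u(K)=\sup_{|x|=1}P_x(|\xi|\text{ reaches }K\text{ before }\tau),\qquad a_*(\rho)=\sup_{K>1}\frac{\log(1/u(K))}{\log K}. \tag{4}$$

Scaling and the strong Markov property give $u(KK')\le u(K)u(K')$. Let $\mathcal L=\frac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_j$.

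*Lemma 4:* Let $F$ be positive, $C^2$ and homogeneous of degree $a>0$ on $\mathbb R^n_+\setminus\{0\}$, with $v_i\cdot\nabla F=0$ on $\{x_i=0\}$ for each $i$. If $\mathcal LF\le0$, then $a_*\ge a$. If $\mathcal LF\ge0$, then $a_*\le a$.

**Proof:** Apply Itô's formula up to $\sigma(\eta,K)$ and let $\eta\to0$. In the first case $F(\xi)$ is a supermartingale, so $u(K)\le CK^{-a}$. In the second it is a submartingale, so $u(K)\ge cK^{-a}$. Then $u(K)^j\ge u(K^j)\ge cK^{-aj}$ for all $j$, which gives $u(K)\ge K^{-a}$. ∎

*Lemma 5:* If $1/n<\rho<1/(n-1)$, then $1<a_*(\rho)<\infty$, and $a_*(\rho)-2$ has the same sign as

$$(n-1)\rho(2-\mu)-2(1-\mu). \tag{5}$$

**Proof:** Set

$$\nu=\frac{\rho}{1-(n-1)\rho}>1,\qquad f(x)=(1-\nu)\|x\|^2+\nu|x|^2. \tag{6}$$

On the orthant, $f$ is a quadratic form with $f\ge\|x\|^2$. On $\{x_i=0\}$,

$$v_i\cdot\nabla f=2|x|\Big[\nu-\frac{\rho}{1-\rho}\big(1+(n-2)\nu\big)\Big]=0.$$

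The function $\mathcal Lf$ is the constant

$$\kappa=n\mu\big[2(1-\mu)-(n-1)\nu\mu\big],$$

whose sign is opposite to that of (5). With $\Gamma=\nabla f^{\mathsf T}\Sigma\nabla f/(4f)>0$, we have

$$\mathcal Lf^{a/2}=\tfrac a2f^{a/2-1}\big[\kappa-(2-a)\Gamma\big].$$

The form $f$ has one positive and $n-1$ negative eigenvalues. By the reverse Cauchy–Schwarz inequality, the Hessian of $\sqrt f$ is negative semidefinite and nonzero. Hence $\mathcal L\sqrt f<0$, that is, $\kappa/\Gamma<1$. Lemma 4 applied to powers of $f$ now yields

$$\min\frac{\kappa}{\Gamma(x)}\ \le\ 2-a_*\ \le\ \max\frac{\kappa}{\Gamma(x)}\ <\ 1, \tag{7}$$

where the extrema are over $x\ge0$ with $|x|=1$. Both assertions follow. ∎

## III. ACHIEVABLE RATES FOR THE HIDDEN CHANNEL

### *A. The Counter Strategy*

Alice and Bob each maintain the counter

$$Z(t+1)=\big(Z(t)-I\{\text{slot }t\text{ is idle}\}\big)^++G(t),\qquad Z(0)=0,$$

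where the $G(t)$ are i.i.d. $\mathrm{Bernoulli}(\alpha\hat p^{\,n})$. This shared randomness will be removed in Lemma 7. The counter is a virtual queue, served by idle slots and fed at just below the idle rate of a fully backlogged system.

Alice signals only when $Z(t)=0$. In such a slot she sets $X(t)=1$ with probability $\delta$, independently of the past. Then $(Q,Z)$ is a Markov chain, and $(0,0)$ is accessible from every state.

*Lemma 6:* There are $\delta_0\in(0,1/2]$ and a nonnegative quadratic form $H$, both independent of $\alpha$, such that for $0\le\delta\le\delta_0$,

$$\Delta H(q,z)\le C-c\,(|q|+z)\big(\varepsilon+I\{z=0\}\big). \tag{8}$$

Consequently the chain is positive recurrent, and its stationary law $\pi_\delta$ satisfies $\mathbb E_{\pi_\delta}(|Q|+Z)\le C/\varepsilon$.

**Proof:** Put $\chi=\varepsilon+I\{m\ge1\}$ and $\theta=p\hat p^{\,n}/2$, and let

$$H(q,z)=\|q\|^2+\theta\,(z-\theta|q|)^2.$$

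First suppose $\delta=0$. Increments are bounded, so

$$\Delta\|q\|^2\le C+2|q|(\lambda-\mu\hat p^{-m})\le C-2\mu p\,\chi|q|. \tag{9}$$

The mean increment of $Z$ is $-d+\hat p^{\,n-m}I\{z=0\}$, where $d=\hat p^{\,n-m}-\alpha\hat p^{\,n}\in[2\theta\chi,\chi]$. The mean increment $d'$ of $|Q|$ satisfies $|d'|\le\chi$. Thus $\theta\chi\le d+\theta d'\le2\chi$, and

$$\Delta(z-\theta|q|)^2\le C-2\theta\chi z+4\theta\chi|q|-2\theta\hat p^{\,n}|q|\,I\{z=0\}.$$

Since $4\theta^2\le\mu p$, these two estimates give (8).

Jamming occurs only at $z=0$. It retains one packet and does not affect the next value of $Z$. It therefore adds at most $C\delta(1+|q|)I\{z=0\}$ to the drift, which is absorbed when $\delta$ is small. The last assertion is Foster's criterion with its moment bound. ∎

*Lemma 7:* For $0<\delta\le\delta_0$, we have $\mathcal C(\alpha)\ge c\,\delta\,\big(\varepsilon+\pi_\delta(Q=0)\big)$.

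**Proof:** Flow balance for the counter gives

$$\alpha\hat p^{\,n}=P(\text{idle},Z>0)\ge\hat p^{\,n}+(1-\hat p^{\,n})\pi_\delta(Q=0)-\pi_\delta(Z=0).$$

Hence $\pi_\delta(Z=0)\ge c(\varepsilon+\pi_\delta(Q=0))$.

Call a slot *usable* if it is active and $Z=0$. Both parties recognize these slots. If $Z(t)=0$, $G(t)=0$, $A_1(t)=1$ and $U_1(t+1)=1$, then slot $t+1$ is usable. So the frequency of usable slots is at least $c\,\pi_\delta(Z=0)$.

Divide the usable slots into blocks of lengths $k_0,k_0+1,\dots$. A block of length $k$ carries $\lfloor\delta\mu k/4\rfloor$ new message bits, using a fresh codebook with i.i.d. $\mathrm{Bernoulli}(\delta)$ entries. The transmitted symbols are i.i.d., so $(Q,Z)$ is the chain of Lemma 6.

Bob discards every codeword that has a 1 in a position where he saw a success. The true codeword is never discarded. Given the past, each usable slot is a success with probability at least $(1-\delta)\mu$. A given wrong codeword therefore survives with probability at most

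$$\big(1-\delta(1-\delta)\mu\big)^k\le e^{-\delta\mu k/2}.$$

The probability of any decoding error is at most $\sum_{k\ge k_0}e^{-\delta\mu k/4}$, which tends to zero as $k_0\to\infty$.

By the ergodic theorem, stability and the stated rate hold almost surely. By Fubini's theorem, we can fix the codebooks and the sequence $G$ while retaining both properties and the error bound. ∎

### *B. The Backlog Under Jamming*

It remains to show that the jammed system is often empty.

*Lemma 8:* Let $\rho\le p$ and $1/n<\rho<1/(n-1)$. Let $a\in[1,2]$ satisfy $a<a_*(\rho)$. There is $\delta_1\in(0,\delta_0]$, independent of $\alpha$, such that for $0\le\delta\le\delta_1$,

$$\mathbb E_{\pi_\delta}(1+|Q|)^{a-2}\le C\,\pi_\delta(Q=0). \tag{10}$$

**Proof:** By (4) and submultiplicativity, we can choose $K>1$ with $(3K)^au(K)\le1/8$. Write $\sigma=\sigma(1/16,K)$, and choose an integer $M$ with $(3K)^a\sup_xP_x(\sigma>M)\le1/8$.

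Start from any $(q,z)$ and put $L=|q|$. Define a *stage* that ends at the first time $T$ at which $|Q|\le L/8$, or $|Q|\ge2KL$, or $ML^2$ slots have passed. We claim that there are $L_0$ and $\delta_1$ such that

$$\mathbb E|Q(T)|^a\le\tfrac12L^a\qquad(L\ge L_0,\ \delta\le\delta_1), \tag{11}$$

uniformly in $z$ and $\alpha$.

At the first slot of the stage with $Z=0$, if there is one, we have $H\le CL^2$. Sum (8) from that slot until $T$. Since $|Q|>L/8$ throughout, the expected number of slots with $Z=0$ is at most $CL$. Therefore

$$\mathbb E\sum_{t<T}X(t)\le C\delta L. \tag{12}$$

Suppose that (11) fails along a sequence with $L\to\infty$ and $\delta\to0$. We may assume $q/L\to x$. Let $Q'$ be the $\rho$-system at load one, started from $q$, with jamming sequence $X(t)I\{t<T\}$. Lemma 1 gives a coupling with $Q\le Q'$ up to time $T$. By (12), Lemma 3 applies to $Q'$.

If $\xi$ exits through level $1/16$ by time $M$, and the error in Lemma 3 is below $1/16$, then the stage ends with $|Q(T)|\le L/8$. In every case $|Q(T)|\le3KL$ for large $L$. Hence

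$$L^{-a}\,\mathbb E|Q(T)|^a\le\tfrac18+(3K)^a\big(u(K)+P_x(\sigma>M)\big)+o(1)\le\tfrac38+o(1).$$

This contradiction proves (11).

The sum of $(1+|Q(t)|)^{a-2}$ over a stage is at most $8ML^a$. Concatenate stages until $|Q|\le L_0$. By (11), the expected total sum is at most $16M|q|^a$. Decomposing $\pi_\delta$ into excursions from $\{|q|\le L_0\}$ now gives

$$\mathbb E_{\pi_\delta}(1+|Q|)^{a-2}\le C\pi_\delta(|Q|\le L_0).$$

From any state in that set, all queues are empty $L_0$ slots later with probability at least $[\mu(1-\mu)^n/2]^{L_0}$. This proves (10). ∎

*Theorem 1:* For all $n\ge2$ and $p\in(0,1)$, we have $\mathcal C(\alpha)\ge c\varepsilon$. If $\rho$ and $a$ are as in Lemma 8, then

$$\mathcal C(\alpha)\ge c\,\varepsilon^{2-a}.$$

**Proof:** The first bound is Lemma 7 with $\delta=\delta_0$. For the second, take $\delta=\delta_1$. By (10), Jensen's inequality and Lemma 6,

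$$\pi_\delta(Q=0)\ge c\,(1+\mathbb E_{\pi_\delta}|Q|)^{a-2}\ge c\,\varepsilon^{2-a}.$$

Now apply Lemma 7. ∎

## IV. UPPER BOUNDS ON HIDDEN CAPACITY

### *A. Arbitrary Stable Strategies*

Let $\pi$ be the stationary law of the unjammed queues, which is the $Q$-marginal of $\pi_0$. Put

$$\beta=\pi(m\ge1).$$

We use the divergence bound familiar from capacity per unit cost [16].

*Theorem 2:* $\mathcal C^+(\alpha)\le C(\varepsilon+\beta)$.

**Proof:** Fix a stable strategy, and let $b_t$ be the probability that $m(Q(t))\ge1$ or $X(t)=1$. If neither occurs, the conditional law of $Y(t)$, given $W$ and the whole past, is

$$P_0=(\hat p^{\,n},\ n\mu,\ 1-\hat p^{\,n}-n\mu).$$

This law has full support, so every law on the three outcomes has divergence at most $C$ from it. Let $Y^T$ denote the first $T$ outcomes. The chain rule and convexity of divergence give

$$I(W;Y^T)\le\mathbb E\,D\big(P_{Y^T|W}\,\|\,P_0^{\otimes T}\big)\le C\sum_{t<T}b_t. \tag{13}$$

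The success probability in slot $t$ is at most $n\mu(1-b_t)+P(m(Q(t))\ge1)$. Thus

$$\mathbb E|Q(T)|\ge\sum_{t<T}\big[n\mu(b_t-\varepsilon)-P(m(Q(t))\ge1)\big].$$

Stability and bounded increments imply $|Q(T)|/T\to0$ almost surely, and hence in mean. By Lemma 1, the probability of an empty queue is at most its value in the unjammed system. Consequently

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}b_t\le\varepsilon+\frac{\beta}{n\mu}.$$

Fano's inequality and (13) complete the proof. ∎

*Theorem 3:* As $\varepsilon\to0$, the following hold.

1. If $p<1/n$, then $\beta=O(\varepsilon)$.
2. If $p=1/n$, then $\beta=O(\varepsilon\log(1/\varepsilon))$.
3. If $1/n<p<1/(n-1)$, then $\beta=O(\varepsilon^{2-a})$ for every $a>a_*(p)$.
4. If $1/n<p<1/(n-1)$ and (1) holds, then $\beta\to0$.

**Proof:** We use repeatedly that integrable increments of a stationary sequence have mean zero.

*Part 1.* The throughput with $k$ nonempty queues is $s_k=kp\hat p^{\,k-1}$. It is strictly increasing on $0\le k\le n$ when $p<1/n$. Flow balance gives

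$$n\mu\varepsilon=\mathbb E_\pi(s_n-s_{n-m})\ge(s_n-s_{n-1})\beta.$$

*Part 2.* For every $p$, (9) and concavity of the square root give

$$\Delta\|q\|\le\frac{C}{1+|q|}-c\,I\{m\ge1\}.$$

Therefore

$$\beta\le C\,\mathbb E_\pi(1+|Q|)^{-1}. \tag{14}$$

If $p=1/n$, then $s_k\le s_n$ for all $k$. The increment of $|Q|$ has mean at least $-\varepsilon$ and second moment at least $\lambda^n$. For $\phi(s)=(1+s)\ln(1+s)$, Taylor's formula gives

$$\Delta\phi(|q|)\ge\frac{c}{1+|q|}-\varepsilon\big(1+\ln(1+|q|)\big).$$

Take stationary expectations, and use Jensen's inequality, $\mathbb E_\pi|Q|\le C/\varepsilon$ and (14).

*Part 3.* Since $a_*(p)>1$, Lemma 8 applies with exponent $1$ and $\delta=0$. Together with (14), it gives

$$\beta\le C\pi(0)=C/\mathbb E_0T_0, \tag{15}$$

where $T_0$ is the return time to the empty state.

By (4), for each $K>1$ there is an $x$ with $|x|=1$ from which $|\xi|$ reaches $K$ before $\tau$ with probability at least $K^{-a_*}/2$. By (3) and scaling, $\xi$ reaches $\{\xi\ge2K\mathbf 1\}$ before $\tau$ with probability at least $cK^{-a_*}$. Fix an integer $K$ for which this exceeds $K^{-a}$. The strict inequality persists if we restrict the path to a sufficiently large annulus and time interval.

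Lemma 3 now provides $L_0$ and $\varepsilon_0$ with the following property. If $L\ge L_0$ and $\varepsilon L\le\varepsilon_0$, the unjammed chain started at $\lfloor Lx\rfloor$ reaches $\{q\ge KL\mathbf 1\}$ before $0$ with probability at least $K^{-a}$. By Lemma 1, the same holds from every $q\ge L\mathbf 1$.

From $0$, the chain reaches $\{q\ge L_0\mathbf 1\}$ before returning with probability at least $c$. Iterate the preceding estimate until the scale first exceeds $\varepsilon_0/\varepsilon$. With probability at least $c\varepsilon^a$, an excursion then reaches $\{q\ge L\mathbf 1\}$, where $L$ is of order $1/\varepsilon$.

Until a queue next empties, the chain is a random walk with drift $-\varepsilon\mu\mathbf 1$. By Kolmogorov's inequality, no queue empties for $cL^2$ slots with probability at least $1/2$. Thus $\mathbb E_0T_0\ge c\varepsilon^{a-2}$, and (15) applies.

*Part 4.* Each probability $P_0(T_0>t)$ is continuous in $\alpha$. By (15) and Fatou's lemma, it suffices to show that $\mathbb E_0T_0=\infty$ at $\alpha=1$.

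Take $f$ from (6), with $\rho=p$. When $m=0$, we have $\Delta f=\kappa=0$. For $1\le m\le n-1$,

$$\begin{aligned}\Delta f&=2\mu|q|\big[m\nu-(\hat p^{-m}-1)(1+(n-m-1)\nu)\big]+O(1)\\&=\frac{2\mu|q|}{1-(n-1)p}\Big[1-\frac{1-mp}{\hat p^{\,m}}\Big]+O(1).\end{aligned}$$

The last bracket is zero for $m=1$ and positive for $m\ge2$. Also, $\Delta|q|$ is zero for $m=0$ and equals $\mu(1-np)/\hat p<0$ for $m=1$. Hence, for large $\Lambda$, the function $g=f-\Lambda|q|$ has nonnegative drift outside a finite set containing $0$.

Let $T$ be the hitting time of this set. Choose $q=L\mathbf 1$ such that $g(q)$ exceeds every value of $g$ on the set, and suppose that $\mathbb E_qT<\infty$. Put

$$\bar D_i(t)=U_i(t)\prod_{j\ne i}(1-U_j(t)),\qquad V(t)=\sum_{s<t}\big(A(s)-\bar D(s)\big). \tag{16}$$

Since $D_i\ge\bar D_i$ whenever $Q_i>0$, we have

$$Q_i(t)\le q_i+1+2\max_{s\le t}|V_i(s)|.$$

At load one, $V$ is a martingale with bounded increments. Doob's inequality gives $\mathbb E\max_{t\le T}\|Q(t)\|^2<\infty$. Optional stopping then yields $\mathbb Eg(Q(T))\ge g(q)$, a contradiction. So $\mathbb E_qT=\infty$. An excursion from $0$ visits $q$ with positive probability, and therefore $\mathbb E_0T_0=\infty$. ∎

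### *B. Codewords Fixed in Advance*

The use of the idle pattern in Section III is essential.

*Theorem 4:* For all $n\ge2$ and $p\in(0,1)$, we have $\mathcal C^-(\alpha)\le h(\varepsilon)$.

**Proof:** Fix $\varepsilon'\in(\varepsilon,1/2)$. Fix a message for which the system is almost surely stable, and let $x_1,x_2,\dots$ be its codeword. We claim that $x_1+\dots+x_T\le\varepsilon'T$ for infinitely many $T$.

Otherwise, take $\varepsilon''\in(\varepsilon,\varepsilon')$. Then $\sum_{i\le j}(x_i-\varepsilon'')\to\infty$. So there are infinitely many $j$ for which

$$x_{j+1}+\dots+x_{j+k}\ge\varepsilon''k\quad\text{for all }k.$$

After such a $j$-th active slot, with probability at least $(\lambda\hat p)^{n\ell}$, the next $\ell$ slots are idle and each brings a packet to every user. From then on, while no queue is empty, the net input to each queue over $t$ slots is at least $\mu(\varepsilon''-\varepsilon)t$ plus a martingale with bounded increments.

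For a large fixed $\ell$, Azuma's inequality shows that all queues then tend to infinity with probability at least $1/2$. This bound is uniform in $j$ and in the past. By Lévy's zero–one law the queues diverge almost surely, which proves the claim.

Given the arrivals and attempts, Bob's output by time $T$ is a function of $x_1,\dots,x_T$. At most $2^{Th(\varepsilon')}$ such strings have weight at most $\varepsilon'T$. The probability that the string has such a weight and Bob has output the first $\lceil RT\rceil$ bits correctly is thus at most $2^{T(h(\varepsilon')-R)}$. This is summable if $R>h(\varepsilon')$. The claim and the Borel–Cantelli lemma exclude every rate above $h(\varepsilon')$. Let $\varepsilon'\downarrow\varepsilon$. ∎

## V. HIDDEN CAPACITY IN HEAVY TRAFFIC

If $1/n<p<1/(n-1)$ and $a_*(p)\le2$, Theorems 1–3 give

$$\mathcal C(\alpha)=\varepsilon^{\,2-a_*(p)+o(1)}, \tag{17}$$

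and the same holds for $\mathcal C^+$. Let $\Phi(p)$ denote the expression (5) at $\rho=p$.

### *A. The Two User Case*

*Theorem 5:* Let $n=2$ and $1/2<p<1$. Then $\mathcal C(\alpha)$ and $\mathcal C^+(\alpha)$ both equal $\varepsilon^{\gamma+o(1)}$, where

$$\gamma=1-\frac{\arctan\big((2p-1)\cot\omega\big)}{\omega}\in(0,1),\qquad \omega=\arctan\sqrt{\frac{2-3p\hat p}{2-p\hat p}}.$$

**Proof:** Here $\Phi(p)=-\hat p(1+\hat p^2)<0$, so $1<a_*<2$ by Lemma 5. We compute $a_*$ using the harmonic function of [8]. In the complex coordinate

$$\zeta=\frac{x_1+x_2}{\sqrt{2\mu(2-3\mu)}}+\mathrm i\,\frac{x_1-x_2}{\sqrt{2\mu(2-\mu)}},$$

the operator $\mathcal L$ is half the Laplacian, and the quadrant is the wedge $|\arg\zeta|\le\omega$. On the side $\arg\zeta=\omega$, the reflection vector is proportional to $(1-2p,-\tan\omega)$.

The function $F=\operatorname{Re}\zeta^a$ satisfies the boundary condition on this side, and by symmetry on the other, when

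$$(a-1)\omega=\arctan\big((2p-1)\cot\omega\big).$$

Since $2p-1<1$, we have $a\omega<\pi/2$, so $F$ is positive. Lemma 4 gives $a_*=a$, and (17) applies. ∎

For $p=0.6$, $0.8$ and $0.9$, the exponent is approximately $0.67$, $0.21$ and $0.08$.

### *B. The $n$ User Case*

For $n\ge3$, we have $\Phi(1/n)=((n+1)\mu-2)/n<0$ and $\Phi(1/(n-1))=\mu>0$. Between these points $d\mu/dp\ge-1/(n-1)$, so

$$\Phi'(p)=(n-1)(2-\mu)+\big(2-(n-1)p\big)\frac{d\mu}{dp}>0.$$

Thus the root $p_n^*$ of (1) is well defined.

*Theorem 6:* Fix $n\ge2$ and $p\in(0,1)$. As $\varepsilon\to0$, the following statements hold for both $\mathcal C(\alpha)$ and $\mathcal C^+(\alpha)$.

1. If $p<1/n$, the capacity is $\Theta(\varepsilon)$.
2. If $p=1/n$, it lies between $c\varepsilon$ and $C\varepsilon\log(1/\varepsilon)$.
3. If $1/n<p<p_n^*$, it is $\varepsilon^{\gamma+o(1)}$, where $\gamma=2-a_*(p)\in(0,1)$.
4. If $n\ge3$ and $p=p_n^*$, it tends to zero and equals $\varepsilon^{o(1)}$.
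5. If $n\ge3$ and $p>p_n^*$, it is $\Theta(1)$.

**Proof:** Parts 1 and 2 follow from Theorems 1–3. Parts 3 and 4 follow from Lemma 5 and (17), together with Theorem 2 and part 4 of Theorem 3.

For part 5, take $\rho=p$ if $p<1/(n-1)$. Otherwise take $\rho$ just below $1/(n-1)$, so that (5) is close to $\mu>0$. In either case $a_*(\rho)>2$. Apply Theorem 1 with $a=2$. The upper bound is immediate from Theorem 2. ∎

Inequality (7) gives explicit bounds on $\gamma$ for every $n$. For example, $0.26\le\gamma\le0.48$ when $n=3$ and $p=0.4$.

*Remark:* These results correct two conclusions of [1]. The two-user upper bound in [1, Theorem 4] is $O(\varepsilon)$, which Theorem 5 rules out for $p>1/2$. That bound uses the stationary formula [1, (30)], which would give $\beta=O(\varepsilon)$. Theorems 2 and 5 show instead that $\beta\ge\varepsilon^{\gamma+o(1)}$. Similarly, the vanishing of the $n$-user capacity in [1, Section V] relies on $\beta\to0$, which fails for $p>p_n^*$.

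## VI. CONCLUSION

We have found the heavy-traffic exponent of the hidden capacity for every symmetric slotted ALOHA system with Bernoulli arrivals, and the exact condition under which this capacity vanishes. With three or more users and $p>p_n^*$, raising the legitimate load toward one does not close the channel. A jammer who counts idle slots keeps a fixed positive rate while all queues remain stable.

The logarithmic gap at $p=1/n$ and the factors $\varepsilon^{o(1)}$ remain undetermined. We also have no closed form for $\gamma$ when $n\ge3$.

## APPENDIX

### *A. Proof of Lemma 1*

This is the coupling of [1, Appendix], combined with dummy packets as in [6], [7]. Assume $Q(t)\le Q'(t)$. The inequality can fail at time $t+1$ only if, for some $i$, we have $Q_i(t)=Q_i'(t)>0$ and user $i$ succeeds only in the primed system. Every user who transmits in the true system also transmits in the primed one, and $X\le X'$. So such a success is also a success in the true system. ∎

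### *B. Proof of Lemma 2*

Existence in a more general setting is proved in [12]. We give a construction that also provides the continuity needed below.

We use the Harrison–Reiman theorem [13], [14, Chapter 7]. Suppose that the reflection matrix is the identity minus a nonnegative matrix of spectral radius below one. Then the reflection problem has a unique solution for each right-continuous input with left limits that starts in the orthant. The solution and its pushing process are causal, and Lipschitz in the input for the uniform norm.

The theorem applies to any $n-1$ coordinates of (2), because $(n-2)\rho/(1-\rho)<1$. Given a continuous input $w$ in place of $x+B$, proceed as follows while $|\xi|>\eta$. Choose $j$ with $\xi_j>\eta/n$, hold $y_j$ constant, and solve for the other coordinates. When $\xi_j$ falls to $\eta/(2n)$, choose again. Each completed step requires a fixed oscillation of $w$, so finitely many occur in bounded time. Letting $\eta\downarrow0$ proves existence and uniqueness. These imply the strong Markov and scaling properties.

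The construction has the following *continuity property*. Let $\xi_k$ solve the problem for inputs $w_k\to w$ uniformly, and suppose that the jumps of $\xi_k$ tend uniformly to zero. Then $\xi_k\to\xi$ uniformly on compact subintervals of $[0,\tau)$, for as long as $\xi_k$ is defined.

Indeed, on each step the Lipschitz bound applies until the $j$-th coordinate of $\xi_k$ falls to $\eta/(4n)$. For large $k$, that same bound prevents such a fall during the step. Induction over the steps proves the property.

For $w(t)=x+3t\mathbf 1$, the solution is $w$ itself. By continuity and compactness, the event in (3) holds for every $|x|=1$ whenever $B$ stays in a sufficiently narrow tube around $3t\mathbf 1$ on $[0,1]$. This tube has positive probability, which proves (3). Scaling and iterating (3) show that a fixed annulus is left in a fixed time with probability bounded below. The last assertion follows from the Markov property. ∎

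### *C. Proof of Lemma 3*

Let $T$ be the minimum of $\lceil ML^2\rceil$ and the exit time of $|Q|$ from $(\eta L/2,2KL)$. Let $T_1$ and $T_2$ count the slots before $T$ with $m\ge1$ and $m\ge2$, respectively. As in (9),

$$\Delta\|q\|^2\le C-2\mu\rho|q|\,I\{m\ge1\}+C|q|X.$$

Summing up to $T$ gives $\mathbb ET_1=O(L)$.

*Step 1: $\mathbb ET_2=o(L)$.* This is a discrete counterpart of the boundary property of Reiman and Williams [15]. For each set $S$ of users with $2\le|S|\le n-1$, define

$$N_S(q)=\Big[\Big(\sum_{i\in S}(q_i+\Lambda)\Big)^2+\vartheta\sum_{i\in S}(q_i+\Lambda)^2\Big]^{1/2}.$$

We choose $\vartheta>0$ small, then $b<1$ close to one, and then $\Lambda$ large. First consider a slot at load one without jamming, from a state $q\ne0$. Let $E$ be the set of empty queues.

(i) Suppose $E=\emptyset$. The function $N_S$ is a shifted Euclidean norm in at least two variables, so $\mathcal LN_S\ge c/N_S$. Hence $\mathcal LN_S^b\ge cN_S^{b-2}$ for $b$ close to one. The increment of $Q$ has mean zero and covariance $\Sigma$, and the Taylor remainder is $O(N_S^{b-3})$. Thus $\Delta N_S^b\ge0$ for large $\Lambda$.

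(ii) Suppose $\emptyset\ne E\subseteq S$, and let $k=|S|$. The mean increment of $\sum_{i\in S}Q_i$ is

$$\mu\big[k-(k-m)(1-\rho)^{-m}\big].$$

It is positive because $(1-\rho)^m\ge1-m\rho>1-m/k$. Each derivative $\partial_iN_S$ with $i\in S$ is within $\vartheta$ of one. Hence $\Delta N_S^b\ge cN_S^{b-1}$ for small $\vartheta$ and large $\Lambda$.

(iii) Suppose $E\not\subseteq S$, and let $S'=S\cup E$. In any state, $\Delta N_S^b\ge-CN_S^{b-1}$. If $S'$ contains all users, then $N_S\ge|q|$. Otherwise $S'$ is a larger set covered by (ii), and $N_{S'}\le CN_S$.

Put $\Psi=\sum_SJ^{|S|}N_S^b$. For large $J$, half of the gains in (ii) absorb all the losses in (iii) for which $S'$ is a proper subset. When $m\ge2$, the set $S=E$ contributes a fixed positive amount.

At the actual load and with jamming, a slot can be coupled to differ from the one just considered with probability at most $n\varepsilon+X$. Since $\Psi$ has bounded increments,

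$$\Delta\Psi\ge c\,I\{m\ge2\}-C|q|^{b-1}I\{m\ge1\}-C(\varepsilon+X).$$

We have $0\le\Psi\le C(1+|q|)^b$. Summing up to $T$ therefore gives

$$\mathbb ET_2\le C\Big(L^b+L^{b-1}\mathbb ET_1+\varepsilon L^2+\mathbb E\sum_tX(t)\Big)=o(L).$$

For $n=2$ this step is unnecessary, since $T_2=0$.

*Step 2: Convergence.* Recall $\bar D$ and $V$ from (16). The difference $\bar D-D$ vanishes if $m=0$ and $X=0$. If only queue $i$ is empty and $X=0$, its conditional mean is $\mu v_i$. With

$$y_i(t)=\mu\,\#\{1\le s\le t:Q_i(s)=0\},$$

we can therefore write, for $t\le T$,

$$Q(t)=Q(0)+V(t)+\sum_iy_i(t)v_i+r(t).$$

The remainder $r$ is the sum of a term bounded by $C(1+T_2+\sum_tX(t))$ and a martingale whose second moment is at most $C\,\mathbb E(T_1+\sum_tX(t))=O(L)$. So $\max_{t\le T}|r(t)|/L\to0$ in probability.

Since $\varepsilon L\to0$, Donsker's theorem gives $V(\lfloor L^2\cdot\rfloor)/L\Rightarrow B$. Thus the rescaled queues solve the reflection problem up to time $T/L^2$, with inputs converging to $x+B$ and jumps of size $O(1/L)$. Apply the Skorokhod representation theorem and the continuity property above. While the rescaled queues are close to $\xi$, they cannot leave the larger annulus before $\sigma(\eta,K)$. This proves the lemma. ∎

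## REFERENCES

[1] S. Bhadra, S. Bodas, S. Shakkottai and S. Vishwanath, "Communication through jamming over a slotted ALOHA channel," arXiv:0808.0558, 2008.

[2] T. M. Dogu and A. Ephremides, "Covert information transmission through the use of standard collision resolution algorithms," in *Proc. Information Hiding*, 1999.

[3] V. Anantharam and S. Verdú, "Bits through queues," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[4] A. Ghassami and N. Kiyavash, "A covert queueing channel in FCFS schedulers," arXiv:1707.07234, 2017.

[5] A. Sheikholeslami, M. Ghaderi and D. Goeckel, "Covert communications in multi-channel slotted ALOHA systems," *IEEE Trans. Mobile Comput.*, doi:10.1109/TMC.2020.3036022.

[6] B. S. Tsybakov and V. A. Mikhailov, "Ergodicity of a slotted ALOHA system," *Probl. Inf. Transm.*, vol. 15, 1979.

[7] R. R. Rao and A. Ephremides, "On the stability of interacting queues in a multiple-access system," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

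[8] S. R. S. Varadhan and R. J. Williams, "Brownian motion in a wedge with oblique reflection," *Comm. Pure Appl. Math.*, vol. 38, 1985.

[9] G. Fayolle, V. A. Malyshev and M. V. Menshikov, *Topics in the Constructive Theory of Countable Markov Chains*. Cambridge Univ. Press, 1995.

[10] S. Aspandiiarov, R. Iasnogorodski and M. Menshikov, "Passage-time moments for nonnegative stochastic processes and an application to reflected random walks in a quadrant," *Ann. Probab.*, vol. 24, 1996.

[11] R. Atar and A. Budhiraja, "Diffusion limits in the quarter plane and non-semimartingale reflected Brownian motion," arXiv:2403.00320, 2024.

[12] G. Baker, B. Hambly and P. Jettkant, "Particle systems and McKean–Vlasov dynamics with singular interaction through local times," arXiv:2503.08837, 2025.

[13] J. M. Harrison and M. I. Reiman, "Reflected Brownian motion on an orthant," *Ann. Probab.*, vol. 9, 1981.

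[14] H. Chen and D. D. Yao, *Fundamentals of Queueing Networks*. Springer, 2001.

[15] M. I. Reiman and R. J. Williams, "A boundary property of semimartingale reflecting Brownian motions," *Probab. Theory Related Fields*, vol. 77, 1988.

[16] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, vol. 36, 1990.
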